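# THE RESOLVING POWER OF MINI-BATCH RISK FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mini-batch risk form is the expected risk of an empirical distribution built from $N$ observations. For the Average Value at Risk of a bounded loss, its worst-case error has order $N^{-1/2}$. We determine what can be inferred from all coherent and law invariant mini-batch forms of size $N$ together. If $N\ge6$ and they all agree on two integrable losses, then the distribution functions differ by at most $1/(N-2)$, and no bound below $1/N$ is valid. The values of a Kusuoka form with uniformly bounded spectra then differ by $O(N^{-2})$ times the Gini index. Unbounded losses attain this order for the Average Value at Risk at every level $\alpha\in(0,1)$. Inequalities carry less information. If two losses in $[0,1]$ are ordered by all these mini-batch forms, then the largest possible reversal of their Average Values at Risk, for fixed $\alpha$, is asymptotic to $\sqrt{(1-\alpha)/(2\pi\alpha N)}$. If their means are also equal, its exact order is $1/N$, which spectral forms alone cannot guarantee.

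**Key words.** risk measures, mini-batch forms, lower bounds, stochastic dominance, characteristic functions, moment inequalities

**MSC codes.** 90C15, 91G70, 62E10, 60E15

## 1. Introduction.

Dentcheva and Ruszczyński [5] associate with a coherent and law invariant risk form $\sigma$ its *mini-batch form* $\sigma^{(N)}$, the expected value of $\sigma$ at an empirical measure of size $N$. This functional is coherent, is finite on all integrable losses, and has unbiased stochastic subgradients. It has since been used in risk-averse reinforcement learning [12, 14].

The price is a bias. The estimates in [5, section 6] decay no faster than $N^{-1/2}$. Levy, Carmon, Duchi, and Sidford [10] show that this is the exact worst-case order for the Average Value at Risk of a bounded loss; further bounds for plug-in estimates are in [3, 9]. These bias estimates concern one base form at a time. They leave open what can be gained by changing the base form, or by combining several forms and batch sizes.

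We study the limits of all such methods by asking how different two losses can be if every mini-batch form of size $N$ gives them the same value, or ranks them in the same way. The first question is related to the classical reconstruction of a law from invariant statistics. Kovalenko showed that the differences of three observations determine the law up to a shift, provided its characteristic function vanishes on no interval (see [8]). Prokhorov [13] treated location and scale with six observations, under regularity conditions later relaxed in [17]. Without conditions, no finite number of observations suffices [4, 7]. We are not aware of a sharp estimate of the ambiguity that remains.

In section 2, we describe the information contained in mini-batch forms. In section 3, we prove that two integrable laws with the same mean and the same distribution of differences of $n\ge3$ observations are within $1/n$ in the Kolmogorov distance. We deduce that mini-batch forms of size $N\ge6$ determine every Kusuoka form with uniformly bounded spectra up to $O(N^{-2})$ times the Gini index. Section 4 shows that the constant $1/n$ and the order $N^{-2}$ are best possible. We then turn to inequalities. In section 5, we prove that the mini-batch Average Value at Risk is the largest lower bound for the Average Value at Risk that respects all mini-batch comparisons, and we find the asymptotic constant of the resulting barrier for losses in $[0,1]$. In section 6, we show that the barrier drops from $N^{-1/2}$ to $1/N$ when the means are equal.

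## 2. Kernels and comparison of losses.

All risk forms below are law invariant. We therefore suppress the probability measure and write $\sigma[Z]$, where the loss $Z$ may have any integrable law on $\mathbb R$. We denote by $F_Z$ its distribution function, by $\varphi_Z$ its characteristic function, by $Z^{1:N}=(Z^1,\dots,Z^N)$ a vector of independent copies, and by $\varGamma[Z]=\frac12\mathbb E|Z^1-Z^2|$ its Gini index. For $z\in\mathbb R^N$, $\bar z$ is the average of the coordinates. The vector $\mathbb 1_k$ consists of $k$ ones followed by $N-k$ zeros. Recall that

$$\operatorname{AVaR}_\alpha[Z]=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(u)\,\mathrm du=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1\alpha\mathbb E(Z-\eta)_+\Big\}.\tag{2.1}$$

We call $\varPsi:\mathbb R^N\to\mathbb R$ a *coherent kernel* if it is symmetric, convex, positively homogeneous, nondecreasing, and translation equivariant. By [5, section 3], every coherent and law invariant $\sigma$ has a coherent kernel such that

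$$\sigma^{(N)}[Z]=\mathbb E\,\varPsi(Z^{1:N}).$$

Conversely, a coherent kernel is the support function of a permutation invariant compact subset $\mathscr A$ of the simplex (see also [1]). By the rearrangement inequality, it is generated by the following maximum of spectral forms:

$$\sigma[Z]=\max_{\xi\in\mathscr A,\ \xi_1\le\dots\le\xi_N}\ N\sum_{j=1}^N\xi_j\int_{(j-1)/N}^{j/N}F_Z^{-1}(u)\,\mathrm du.$$

Statements about all mini-batch forms are thus statements about all coherent kernels.

DEFINITION 2.1. *We write $Z\preceq_NW$ if $\sigma^{(N)}[Z]\le\sigma^{(N)}[W]$ for every coherent and law invariant $\sigma$, and $Z\equiv_NW$ if equality always holds. A functional $R$ is an* $N$-rule *if $Z\equiv_NW$ implies $R[Z]=R[W]$. It is a* monotone $N$-rule *if $Z\preceq_NW$ implies $R[Z]\le R[W]$.*

Both relations are preserved by a common increasing affine transformation. A mini-batch form of a smaller size is also one of size $N$, as is seen by averaging its kernel over subsamples. Hence $N$-rules include all combinations, linear or not, of mini-batch forms of sizes at most $N$.

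Suppose we wish to approximate a form $\varrho$. If $Z\equiv_NW$, every $N$-rule errs by at least $\frac12|\varrho[Z]-\varrho[W]|$ on one of the two losses. The midpoint of the range of $\varrho$ over each equivalence class is an optimal rule. Similarly, if $Z\preceq_NW$, every monotone $N$-rule errs by at least $\frac12(\varrho[Z]-\varrho[W])$ on one of them. It is therefore these differences that we estimate.

We call $\varPhi:\mathbb R^N\to\mathbb R$ a *deviation kernel* if it is symmetric, convex, positively homogeneous, and translation invariant. If $\varPsi$ is a coherent kernel, then $\varPsi(z)-\bar z$ is a deviation kernel. Conversely, a deviation kernel is Lipschitz continuous, so $\bar z+\epsilon\varPhi(z)$ is a coherent kernel for small $\epsilon>0$. Consequently, when $\mathbb EZ=\mathbb EW$,

$$Z\preceq_NW\iff\mathbb E\,\varPhi(Z^{1:N})\le\mathbb E\,\varPhi(W^{1:N})\ \text{ for all deviation kernels }\varPhi.\tag{2.2}$$

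LEMMA 2.2. *Let $N\ge3$. Then $Z\equiv_NW$ if and only if $\mathbb EZ=\mathbb EW$ and $\mathbb Eh(Z^{1:N})=\mathbb Eh(W^{1:N})$ for every continuous, positively homogeneous, and translation invariant $h$.*

*Proof.* Sufficiency follows from (2.2). For necessity, the kernel $\bar z$ gives equality of the means. We then use the familiar density of differences of support functions [15].

We may symmetrize $h$. Let $\varPi$ be the orthogonal projection onto $H=\{z:\bar z=0\}$, and let $g(z)=\|\varPi z\|$. The function $h$ is determined by its restriction to the unit sphere of $H$. A uniform error $\epsilon$ on the sphere changes $h$ by at most $\epsilon g$, which is integrable under both sample laws. We may therefore assume that the restriction is smooth and symmetric.

At a unit vector of $H$, the Hessians of $h$ and $g$ annihilate the radial direction, and that of $g$ is the identity on the tangent space. For large $M$, the Hessian of $h+Mg$ is thus positive semidefinite on $H\setminus\{0\}$. Since $\dim H\ge2$, continuity gives convexity on $H$. Both $h+Mg$ and $Mg$ are deviation kernels, and (2.2) applies to each in both directions. □

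The vectors of differences of $Z^{1:n}$ and of $W^{1:n}$ have the same law exactly when

$$\prod_{j=1}^n\varphi_Z(s_j)=\prod_{j=1}^n\varphi_W(s_j)\quad\text{whenever }s_1+\dots+s_n=0.\tag{$\mathrm C_n$}$$

Homogeneity hides the scale of a batch, but two observations suffice to restore it. The use of disjoint differences for this purpose is in the spirit of [13]. Here integrability takes the place of regularity conditions.

LEMMA 2.3. *If $\mathbb EZ=\mathbb EW$ and $(\mathrm C_N)$ holds, then $Z\equiv_NW$. If $N\ge6$ and $Z\equiv_NW$, then $\varGamma[Z]=\varGamma[W]$ and $(\mathrm C_{N-2})$ holds.*

*Proof.* The first assertion follows from (2.2). For the second, we apply Lemma 2.2 repeatedly. The function $|z_1-z_2|$ gives $\varGamma[Z]=\varGamma[W]$. If this number is zero, both losses equal the same constant. Otherwise, the function

$$\ell(s)=\ln\mathbb E|Z^1-Z^2|^s-\ln\mathbb E|W^1-W^2|^s,\quad0<s<1,$$

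is finite and continuous. The test functions

$$|z_1-z_2|^s|z_3-z_4|^{1-s}\quad\text{and}\quad|z_1-z_2|^s|z_3-z_4|^t|z_5-z_6|^{1-s-t}$$

give $\ell(s)+\ell(1-s)=0$ and $\ell(s)+\ell(t)+\ell(1-s-t)=0$ for $s,t>0$ with $s+t<1$. Hence $\ell(s+t)=\ell(s)+\ell(t)$, and $\ell$ is linear. As $\ell(1/2)=0$, it vanishes identically.

Now let $s_1+\dots+s_{N-2}=0$, and put $X=\sum_js_jZ^j$ and $Y=\sum_js_jW^j$. The test functions

$$\Big(\sum_{j\le N-2}s_jz_j\Big)_\pm^{s}\,|z_{N-1}-z_N|^{1-s},$$

together with independence and $\ell=0$, yield $\mathbb EX_\pm^s=\mathbb EY_\pm^s$ for all $s\in(0,1)$. By uniqueness of the Mellin transform, the laws of $X$ and $Y$ agree on both open half-lines, and hence everywhere. The equality $\mathbb Ee^{iX}=\mathbb Ee^{iY}$ is $(\mathrm C_{N-2})$. □

## 3. Losses with equal mini-batch values.

The key observation is that nonuniqueness under $(\mathrm C_n)$ forces $n$ exponentials to be orthogonal under the law of $Z$.

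LEMMA 3.1. *Let $n\ge3$, $\mathbb EZ=\mathbb EW$, and let $(\mathrm C_n)$ hold. If the laws of $Z$ and $W$ differ, then there are numbers $0=t_0<t_1<\dots<t_{n-1}=T$ such that*

$$\varphi_Z=\varphi_W\ \text{ on }[-T,T],\qquad\varphi_Z(t_k-t_j)=0\ \text{ for }j\ne k.$$

*Proof.* The arguments $(t,-t,0,\dots,0)$ give $|\varphi_Z|=|\varphi_W|$. Near zero, $\chi=\varphi_W/\varphi_Z$ is differentiable, and the arguments $(s,t,-s-t,0,\dots,0)$ give $\chi(s+t)=\chi(s)\chi(t)$. Since $\chi'(0)=i(\mathbb EW-\mathbb EZ)=0$, we have $\chi=1$ near zero.

Let $S$ be the interior of $\{t:\varphi_Z(t)=\varphi_W(t)\ne0\}$, and let $S_k$ be the set of sums of $k$ elements of $S$. The sets $S_k$ are open and symmetric, contain zero, and increase with $k$. Cancelling $n-1$ nonzero factors in $(\mathrm C_n)$ shows that $\varphi_Z=\varphi_W$ on $S_{n-1}$. Thus $S_{n-1}\ne\mathbb R$, and we can define

$$t_k=\min\{t>0:t\notin S_k\},\quad k=1,\dots,n-1.$$

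These numbers are nondecreasing, and $[0,t_k)\subset S_k$. By continuity, $\varphi_Z=\varphi_W$ on $[-T,T]$ with $T=t_{n-1}$.

We claim that $t_k-t_j\notin S$ for $j<k$. For $j=0$ this follows from $S\subset S_k$. For $j\ge1$, the contrary would give, for small $\epsilon>0$,

$$t_k=(t_j-\epsilon)+(t_k-t_j+\epsilon)\in S_{j+1}\subset S_k,$$

which is false. In particular, the numbers $t_k$ are distinct.

A point of $(0,T)$ outside $S$ must be a zero of $\varphi_Z$. It remains to consider the difference $t_{n-1}-t_0=T$. If $\varphi_Z(T)\ne0$, then $T-\epsilon$ and $\epsilon$ lie in $S$ for small $\epsilon>0$. This gives $T\in S_2\subset S_{n-1}$, a contradiction. □

We need two classical results.

*The Chebyshev–Markov–Stieltjes inequality* [2, section 2.5]. If bounded random variables $X$ and $Y$ have the same moments up to order $2m$, then every real polynomial $p$ of degree at most $m$ with $p(0)=1$ satisfies

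$$|F_X(0)-F_Y(0)|\le\mathbb E\,p(X)^2.\tag{3.1}$$

*Bohr's inequality* (see [16]). If $f$ is bounded and integrable, and $\int e^{ity}f(y)\,\mathrm dy=0$ for $|t|\le T$, then

$$\sup_x\Big|\int_x^\infty f(y)\,\mathrm dy\Big|\le\frac{\pi}{2T}\|f\|_\infty.\tag{3.2}$$

THEOREM 3.2. *Let $n\ge3$. If integrable losses $Z$ and $W$ have equal means and satisfy $(\mathrm C_n)$, then for all $x\in\mathbb R$,*

$$|F_Z(x)-F_W(x)|\le\frac1n,\qquad\big|\mathbb E(Z-x)_+-\mathbb E(W-x)_+\big|\le\frac{\pi\,\varGamma[Z]}{n(n-1)}.\tag{3.3}$$

*Proof.* We may assume that the laws differ. With the numbers from Lemma 3.1, put $\tau_k=t_k-T/2$ and

$$e(y)=\frac1n\sum_{k=0}^{n-1}\cos(\tau_ky).$$

Orthogonality gives

$$\mathbb E\,e(Z-x)^2\le\mathbb E\Big|\frac1n\sum_k\exp\big(i\tau_k(Z-x)\big)\Big|^2=\frac1n.\tag{3.4}$$

For an integer $m\ge2$, set $\delta=T/(2m)$, $X=\sin(\delta(Z-x))$, and $Y=\sin(\delta(W-x))$. For $j\le2m$, the function $\sin^j(\delta y)$ has its frequencies in $[-T,T]$. Hence $X$ and $Y$ have the same moments up to order $2m$.

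Choose even integers $a_k\in[-m,m]$ with $|a_k\delta-\tau_k|\le2\delta$. For even $a$, $\cos(a\theta)$ is a polynomial of degree $|a|$ in $\sin\theta$. There is therefore a polynomial $p_m$ of degree at most $m$ such that

$$p_m(\sin\theta)=\frac1n\sum_k\cos(a_k\theta),\qquad p_m(0)=1.$$

As $m\to\infty$, for every $y$ we have $p_m(\sin\delta y)\to e(y)$ and $\mathbf 1\{\sin\delta y\le0\}\to\mathbf 1\{y\le0\}$. All these functions are bounded by one. Dominated convergence in (3.1), followed by (3.4), proves the first inequality.

If $t>0$ is a zero of $\varphi_Z$, then

$$1=1-|\varphi_Z(t)|^2=\mathbb E\big[1-\cos\big(t(Z^1-Z^2)\big)\big]\le2t\,\varGamma[Z].$$

Applying this to the $n-1$ differences $t_k-t_{k-1}$, we obtain $T\ge(n-1)/(2\varGamma[Z])$.

The function $f=F_W-F_Z$ is integrable. Its Fourier transform equals $(\varphi_Z(t)-\varphi_W(t))/(it)$ for $t\ne0$, and so vanishes on $[-T,T]$. Since $\int_x^\infty f=\mathbb E(Z-x)_+-\mathbb E(W-x)_+$ and $\|f\|_\infty\le1/n$, the second inequality follows from (3.2). □

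Consider a Kusuoka form with uniformly bounded spectra:

$$\varrho[Z]=\sup_{\lambda\in\varLambda}\int_{(0,1]}\operatorname{AVaR}_\alpha[Z]\,\lambda(\mathrm d\alpha),\qquad C_\varrho=\sup_{\lambda\in\varLambda}\int_{(0,1]}\frac{\lambda(\mathrm d\alpha)}\alpha<\infty,\tag{3.5}$$

where $\varLambda$ is a set of probability measures on $(0,1]$. This is the class in [5, Theorem 6.5] with $p=1$.

THEOREM 3.3. *Let $N\ge6$, and let $Z$ and $W$ be integrable with $Z\equiv_NW$. Then*

$$\sup_x|F_Z(x)-F_W(x)|\le\frac1{N-2},$$

*and every risk form* (3.5) *satisfies*

$$|\varrho[Z]-\varrho[W]|\le\frac{\pi\,C_\varrho\,\varGamma[Z]}{(N-2)(N-3)}.$$

*Proof.* By Lemmas 2.2 and 2.3, Theorem 3.2 applies with $n=N-2$. By (2.1), the Average Values at Risk at level $\alpha$ differ by at most $1/\alpha$ times the second bound in (3.3). We integrate with respect to $\lambda$ and take the supremum. □

*Remark* 3.4. Under the same assumptions, the laws are often equal. By (3.4), this is so if $Z$ has an atom of mass greater than $1/(N-2)$. It is also so if $Z$ is bounded, in line with the classical uniqueness theorems: the characteristic functions agree near zero, so all moments agree. Examples proving sharpness must therefore be unbounded.

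## 4. Sharpness of the estimates.

We use characteristic functions with gaps, the mechanism behind the known examples of nonuniqueness [4, 7]. Extremal examples come from lattice discretization by the Poisson summation formula (cf. [6, section XIX.5]).

THEOREM 4.1. (i) *For every $N\ge2$ and $\epsilon>0$, there are losses with equal means that satisfy $(\mathrm C_N)$, and hence $Z\equiv_NW$, for which*

$$F_Z(0)-F_W(0)>\frac1N-\epsilon.$$

(ii) *For every $\alpha\in(0,1)$, there is $c_\alpha>0$ such that, for all sufficiently large $N$, some nonconstant losses $Z\equiv_NW$ satisfy*

$$\operatorname{AVaR}_\alpha[Z]-\operatorname{AVaR}_\alpha[W]\ge\frac{c_\alpha\,\varGamma[Z]}{N^2}.$$

*In both cases, the losses have finite moments of all orders.*

*Proof.* Let $w$ be a probability density in the Schwartz class whose characteristic function $\hat w$ vanishes for $|t|\ge2\pi$. One example is

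$$w(y)=\Big|\int g(s)e^{2\pi isy}\,\mathrm ds\Big|^2,\tag{4.1}$$

where $g$ is real, smooth, compactly supported in $(-\frac12,\frac12)$, and $\int g^2=1$.

For $\theta\in[0,1)$, assign the mass $w(y)/N$ to each point $y=(k+\theta)/N$, $k\in\mathbb Z$. By Poisson summation, this measure has the Fourier transform

$$\varphi_\theta(t)=\sum_{m\in\mathbb Z}e^{2\pi im\theta}\,\hat w(t-2\pi mN).$$

It coincides with $\hat w$ near zero. The measure is thus the law of a random variable $Z_\theta$ having the same moments as $w$.

Let $s_1+\dots+s_N=0$ and expand $\prod_j\varphi_\theta(s_j)$. A nonzero term requires $|s_j-2\pi m_jN|<2\pi$ for all $j$. Summation gives $|\sum_jm_j|<1$, so that $\sum_jm_j=0$. No such term depends on $\theta$. Hence any two of the variables $Z_\theta$ satisfy $(\mathrm C_N)$, and Lemma 2.3 applies.

(i) As $\theta\downarrow0$, we have $F_{Z_0}(0)-F_{Z_\theta}(0)\to w(0)/N$. In (4.1), $w(0)=(\int g)^2$ can be made arbitrarily close to one.

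(ii) Convolve (4.1) with a normal density and translate it so that $\int_0^\infty w=\alpha$. The new density still has the required properties, is strictly positive, and does not depend on $N$. The Euler–Maclaurin expansions of the trapezoidal and midpoint rules give

$$\begin{aligned}\mathbb E(Z_0)_+&=\int_0^\infty yw(y)\,\mathrm dy-\frac{w(0)}{12N^2}+O(N^{-3}),\\ \mathbb E(Z_{1/2})_+&=\int_0^\infty yw(y)\,\mathrm dy+\frac{w(0)}{24N^2}+O(N^{-3}),\end{aligned}$$

and $\mathbb P\{Z_{1/2}>0\}=\alpha+O(N^{-2})$.

The convex function $\eta\mapsto\alpha\eta+\mathbb E(Z_{1/2}-\eta)_+$ thus has slope $O(N^{-2})$ between the points $\pm1/(2N)$. At these points the slope jumps by $(w(0)+o(1))/N$. For large $N$, the minimum is therefore attained between them and differs from the value at zero by $O(N^{-3})$. Using $\eta=0$ in (2.1) to bound $\operatorname{AVaR}_\alpha[Z_0]$ from above, we obtain

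$$\operatorname{AVaR}_\alpha[Z_{1/2}]-\operatorname{AVaR}_\alpha[Z_0]\ge\frac{w(0)}{8\alpha N^2}-O(N^{-3}).$$

Finally, $\varGamma[Z_{1/2}]$ is at most the standard deviation of $w$. □

## 5. Losses ordered by all mini-batch forms.

The inequalities $\operatorname{AVaR}_\alpha[Z]\le\operatorname{AVaR}_\alpha[W]$ for all $\alpha$ characterize second order stochastic dominance for losses [11]. We now examine how much of this relation follows from $Z\preceq_NW$. From here on, $\alpha\in(0,1)$ is fixed.

As noted in [5], $\operatorname{AVaR}^{(N)}_\alpha\le\operatorname{AVaR}_\alpha$. No monotone $N$-rule improves this lower bound at any loss.

THEOREM 5.1. *For every integrable $Z$ and every $N\ge1$,*

$$\inf\big\{\operatorname{AVaR}_\alpha[W]:Z\preceq_NW\big\}=\operatorname{AVaR}_\alpha^{(N)}[Z],$$

*and the infimum may be restricted to losses $W$ with at most two values. Consequently, every monotone $N$-rule $R\le\operatorname{AVaR}_\alpha$ satisfies $R\le\operatorname{AVaR}^{(N)}_\alpha$.*

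*Proof.* If $Z\preceq_NW$, then $\operatorname{AVaR}^{(N)}_\alpha[Z]\le\operatorname{AVaR}^{(N)}_\alpha[W]\le\operatorname{AVaR}_\alpha[W]$.

For the converse, let $\hat\eta$ be the $\lceil N\alpha\rceil$th largest coordinate of $Z^{1:N}$, which solves the empirical version of (2.1). Put

$$\tau=\mathbb E\hat\eta,\qquad c=\frac1N\mathbb E\sum_j(Z^j-\hat\eta)_+,$$

so that $\operatorname{AVaR}^{(N)}_\alpha[Z]=\tau+c/\alpha$. For a coherent kernel, monotonicity and subadditivity give $\varPsi(z)\le\eta+\varPsi(\mathbb 1_1)\sum_j(z_j-\eta)_+$ for every $\eta$. Therefore

$$\mathbb E\,\varPsi(Z^{1:N})\le\tau+Nc\,\varPsi(\mathbb 1_1).$$

For $q\in(0,\alpha)$, let $W$ equal $\tau+B$ with probability $q$ and $\tau$ otherwise, where $B=Nc/(1-(1-q)^N)$. The larger value occurs in a batch with probability $1-(1-q)^N$, and so $\mathbb E\,\varPsi(W^{1:N})\ge\tau+Nc\,\varPsi(\mathbb 1_1)$. Thus $Z\preceq_NW$, while $\operatorname{AVaR}_\alpha[W]=\tau+Bq/\alpha\to\tau+c/\alpha$ as $q\downarrow0$. □

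The losses $W$ just constructed have a growing range. Asymptotically, the worst case is the same on a fixed interval. Define

$$\varepsilon_N(\alpha)=\sup\big\{\operatorname{AVaR}_\alpha[Z]-\operatorname{AVaR}_\alpha[W]:\ 0\le Z,W\le1,\ Z\preceq_NW\big\}.\tag{5.1}$$

In the rest of the paper, $K$ denotes a binomial variable with parameters $(N,\alpha)$.

THEOREM 5.2. *For every $\alpha\in(0,1)$,*

$$\lim_{N\to\infty}\sqrt N\,\varepsilon_N(\alpha)=\sqrt{\frac{1-\alpha}{2\pi\alpha}}.$$

*Proof.* Let $\beta_N=\frac1{2\alpha}\mathbb E|K/N-\alpha|$. By the central limit theorem and uniform integrability, $\sqrt N\beta_N$ has the stated limit.

For $0\le Z\le1$, we have $\operatorname{AVaR}_\alpha[Z]=\frac1\alpha\int_0^1\min(\mathbb P\{Z>x\},\alpha)\,\mathrm dx$. Let $\hat p$ be the empirical frequency of an event of probability $p$. The difference $\min(p,\alpha)-\mathbb E\min(\hat p,\alpha)$ equals $\mathbb E(\hat p-\alpha)_+$ for $p\le\alpha$ and $\mathbb E(\alpha-\hat p)_+$ for $p\ge\alpha$. It is largest at $p=\alpha$, where it equals $\alpha\beta_N$. Theorem 5.1 now gives $\varepsilon_N(\alpha)\le\beta_N$.

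For the lower bound, let $Z$ be Bernoulli with parameter $\alpha$, and put

$$\tau=\mathbb P\{K>N\alpha\},\qquad c=\mathbb E\big[(K/N)\mathbf 1\{K\le N\alpha\}\big].$$

Then $\tau+c/\alpha=1-\beta_N$. Fix $q\in(0,\alpha)$, let $K'$ be binomial with parameters $(N,q)$, and set

$$k_0=\lceil N(q+\alpha)/2\rceil,\qquad\delta=\mathbb P\{K<k_0\}+q^{-2}\,\mathbb P\{K'>k_0\}.$$

By Hoeffding's inequality, $\delta$ is exponentially small in $N$. Define $W=\tau+\delta+(c/q)Y$, where $Y$ is Bernoulli with parameter $q$.

Given a coherent kernel, put $b_k=\varPsi(\mathbb 1_k)\in[0,1]$. For $1\le k\le l$, the vector $(k/l)\mathbb 1_l$ is an average of permutations of $\mathbb 1_k$, so $b_k/k$ is nonincreasing. With $s=b_{k_0}/k_0\le1/(Nq)$, it follows that

$$\begin{aligned}b_K&\le\mathbf 1\{K>N\alpha\}+sK\,\mathbf 1\{K\le N\alpha\}+\mathbf 1\{K<k_0\},\\ b_{K'}&\ge sK'-q^{-1}\mathbf 1\{K'>k_0\}.\end{aligned}$$

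Taking expected values and using $c\le1$, we obtain

$$\mathbb E\,\varPsi(Z^{1:N})\le\tau+sNc+\mathbb P\{K<k_0\}\le\tau+\delta+\frac cq\,\mathbb Eb_{K'}=\mathbb E\,\varPsi(W^{1:N}).$$

Hence $Z\preceq_NW$. Moreover, $\operatorname{AVaR}_\alpha[Z]-\operatorname{AVaR}_\alpha[W]=\beta_N-\delta$, and both losses lie in $[0,\delta+\alpha/q]$. Rescaling gives $\liminf_N\varepsilon_N(\alpha)/\beta_N\ge q/\alpha$. We let $q\uparrow\alpha$. □

## 6. Ordered losses with equal means.

Let $\varepsilon_N^0(\alpha)$ denote the supremum (5.1) under the additional constraint $\mathbb EZ=\mathbb EW$. We use the deviation kernels

$$L_k(z)=\max_{|J|=k}\frac1N\sum_{j\in J}(z_j-\bar z),\quad0\le k\le N.$$

They are nonnegative and concave in $k$, with $L_0=L_N=0$. For $|J|=k$, $u=k/N$, and any $t\in\mathbb R$,

$$\frac1N\sum_{j\in J}(z_j-\bar z)=\frac{1-u}N\sum_{j\in J}(z_j-t)+\frac uN\sum_{j\notin J}(t-z_j).\tag{6.1}$$

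For $N\ge2$, let $\tilde K-1$ be binomial with parameters $(N-2,\alpha)$. A comparison of binomial coefficients shows that, for every function $f$,

$$\mathbb E\Big[\frac KN\Big(1-\frac KN\Big)f(K)\Big]=\Big(1-\frac1N\Big)\alpha(1-\alpha)\,\mathbb Ef(\tilde K).\tag{6.2}$$

THEOREM 6.1. *For every $\alpha\in(0,1)$,*

$$\frac{1-\alpha}{4N}\le\varepsilon^0_N(\alpha)\le\frac5{\alpha N}.$$

*The upper bound holds for all $N$, and the lower bound for all sufficiently large $N$.*

*Proof.* We begin with the upper bound. Let $Z\preceq_NW$ have values in $[0,1]$ and equal means. Put $L[Z]=\alpha(\operatorname{AVaR}_\alpha[Z]-\mathbb EZ)\ge0$. We must show that $L[Z]-L[W]\le5/N$.

Write $Z=F_Z^{-1}(U)$ with $U$ uniform. Let $m_+$ and $m_-$ be the conditional means of $Z$ on $\{U>1-\alpha\}$ and on its complement. Then

$$L[Z]=\alpha(1-\alpha)(m_+-m_-)\le\alpha(1-\alpha).$$

We may therefore assume that $N\alpha\ge1$ and $N(1-\alpha)\ge1$.

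Let $t=F_W^{-1}(1-\alpha)$ and $A_\pm=\mathbb E(W-t)_\pm$. By (2.1), $L[W]=(1-\alpha)A_++\alpha A_-$. With $a_\pm=A_\pm+1/N$, we construct a deviation kernel adapted to $W$:

$$\varPhi(z)=\max_{0\le k\le N}\frac{L_k(z)}{\sqrt{\omega(k/N)}},\qquad\omega(u)=\frac{(1-u)^2a_+}{1-\alpha}+\frac{u^2a_-}\alpha.$$

Let $\hat A_\pm$ be the sample averages of $(W^j-t)_\pm$. These summands lie in $[0,1]$, so $\mathbb E\hat A_\pm^2\le A_\pm^2+A_\pm/N=A_\pm a_\pm$. By (6.1), $L_k(W^{1:N})\le(1-u)\hat A_++u\hat A_-$ with $u=k/N$. The Cauchy–Schwarz inequality then gives

$$\varPhi(W^{1:N})^2\le(1-\alpha)\frac{\hat A_+^2}{a_+}+\alpha\frac{\hat A_-^2}{a_-},\qquad\text{whence}\quad\mathbb E\,\varPhi(W^{1:N})\le\sqrt{L[W]}.\tag{6.3}$$

To bound $\varPhi(Z^{1:N})$ from below, we use the set $J=\{j:U^j>1-\alpha\}$, whose size is distributed as $K$. Given $J$, the expected value of (6.1) is $u(1-u)(m_+-m_-)$. By (6.2) and Jensen's inequality,

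$$\mathbb E\,\varPhi(Z^{1:N})\ge\Big(1-\frac1N\Big)L[Z]\,\big(\mathbb E\,\omega(\tilde K/N)\big)^{-1/2}.\tag{6.4}$$

We have $\mathbb E\tilde K^2\le1+3N\alpha+N^2\alpha^2\le N^2\alpha^2+4N\alpha$. The same bound holds for $N-\tilde K$, with $1-\alpha$ in place of $\alpha$. Since $a_++a_-\le2$,

$$\mathbb E\,\omega(\tilde K/N)\le(1-\alpha)a_++\alpha a_-+\frac{4(a_++a_-)}N\le L[W]+\frac9N.$$

Combining (2.2), (6.3), and (6.4), we obtain

$$\Big(1-\frac1N\Big)L[Z]\le\sqrt{L[W]\big(L[W]+9/N\big)}\le L[W]+\frac9{2N}.$$

As $L[Z]\le1/4$, the upper bound follows.

For the lower bound, let $Z$ and $Y$ be independent Bernoulli variables with parameters $\alpha$ and $1/2$. For $r\in[1,2]$, put

$$W_r=\alpha+rY(Z-\alpha).$$

Both $Z$ and $W_r$ have mean $\alpha$ and lie in $[-\alpha,2-\alpha]$, and

$$\operatorname{AVaR}_\alpha[Z]-\operatorname{AVaR}_\alpha[W_r]=(1-\alpha)(1-r/2).\tag{6.5}$$

Let $I=\{k:|k/N-\alpha|\le\alpha(1-\alpha)/4\}$. The variable $W_r-\alpha$ is positive with probability $\alpha/2$ and negative with probability $(1-\alpha)/2$. Outside an event of exponentially small probability, for every $k\in I$ the $k$ largest of the numbers $W_r^j-\alpha$ include all the positive ones and no negative one. Hence, for some $\gamma>0$ depending only on $\alpha$,

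$$\mathbb EL_k(W_r^{1:N})=\frac r2\,\alpha(1-\alpha)+O(e^{-\gamma N}),\tag{6.6}$$

uniformly in $k\in I$ and $r\in[1,2]$.

Take any deviation kernel $\varPhi$; averaging over permutations shows that $\varPhi\ge0$. Put $d_k=\varPhi(\mathbb 1_k)/L_k(\mathbb 1_k)$ for $0<k<N$, where $L_k(\mathbb 1_k)=\frac kN(1-\frac kN)$. Averaging $z$ separately over its $k$ largest coordinates and over the others gives

$$\varPhi(z)\ge d_kL_k(z).\tag{6.7}$$

For $0<k,l<N$, we have $L_l(\mathbb 1_k)\ge N^{-2}$, and so $d_k\ge\varPhi(\mathbb 1_k)\ge d_l/N^2$. With $d^*=\max_{k\in I}d_k$, identity (6.2) yields

$$\mathbb E\,\varPhi(Z^{1:N})\le\Big(1-\frac1N\Big)\alpha(1-\alpha)\,d^*\big(1+N^2\,\mathbb P\{\tilde K\notin I\}\big).$$

The last probability is exponentially small. For $r=2-1/N$, relations (6.6) and (6.7) give

$$\mathbb E\,\varPhi(W_r^{1:N})\ge d^*\Big[\Big(1-\frac1{2N}\Big)\alpha(1-\alpha)-O(e^{-\gamma N})\Big].$$

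The error terms do not depend on $\varPhi$. By (2.2), $Z\preceq_NW_r$ for all large $N$. Mapping $[-\alpha,2-\alpha]$ onto $[0,1]$ halves the difference (6.5) and gives the lower bound. □

The kernel used for the upper bound is a maximum of spectral expressions. Spectral forms themselves, that is, mixtures of Average Values at Risk, do not suffice.

THEOREM 6.2. *For every $\alpha\in(0,1)$, there is $c>0$ with the following property. For all sufficiently large $N$, some losses $Z,W$ in $[0,1]$ with equal means satisfy $\sigma^{(N)}[Z]\le\sigma^{(N)}[W]$ for every spectral $\sigma$, although*

$$\operatorname{AVaR}_\alpha[Z]-\operatorname{AVaR}_\alpha[W]\ge cN^{-1/2}.$$

*Proof.* Take $Z$ and $W_r$ as above, with $r=2-\kappa N^{-1/2}$ for a small constant $\kappa>0$. The kernel of a spectral form is $\bar z$ plus a nonnegative combination of the $L_k$. By (6.5) and rescaling, it suffices to prove that $\mathbb EL_k(Z^{1:N})\le\mathbb EL_k(W_r^{1:N})$ for every $k$.

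With $u=k/N$, we have

$$\mathbb EL_k(Z^{1:N})=\mathbb E\min(K/N,u)-u\alpha\le\alpha(1-\alpha)-\min(\alpha,1-\alpha)\,\mathbb E|K/N-u|.$$

Here we used $\min(v,u)\le(1-\alpha)v+\alpha u-\min(\alpha,1-\alpha)|v-u|$. Furthermore, $\mathbb E|K/N-u|\ge\frac12\mathbb E|K/N-\alpha|$, which has order $N^{-1/2}$. For small $\kappa$, (6.6) settles the case $k\in I$.

Let $k_1=\min I$, and note that $k_1/N$ converges to a limit smaller than $\alpha$. For $k<k_1$ and large $N$, concavity in $k$ and (6.6) give

$$\mathbb EL_k(W_r^{1:N})\ge\frac k{k_1}\,\mathbb EL_{k_1}(W_r^{1:N})\ge u(1-\alpha)\ge\mathbb EL_k(Z^{1:N}).$$

The case $k>\max I$ is symmetric, with $\alpha(1-u)$ in place of $u(1-\alpha)$. □

## 7. Conclusions.

The accuracy obtainable from mini-batch risk forms depends on how their values are used. For the Average Value at Risk at a fixed level in $(0,1)$, arbitrary rules achieve the order $N^{-2}$ on integrable losses, relative to the Gini index, and no better. On losses in $[0,1]$, monotone rules are confined to the order $N^{-1/2}$ of the plug-in form, while comparisons at a common mean have the exact order $1/N$. These statements concern exact mini-batch values; we make no claim about the numerical stability of an optimal rule. The best constant in the first estimate of Theorem 3.3 lies between $1/N$ and $1/(N-2)$, and we have not determined it exactly.

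## REFERENCES

[1] M. Aichele, I. Cialenco, D. Jelito, and M. Pitera, *Coherent estimation of risk measures*, preprint, arXiv:2510.05809, 2025.

[2] N. I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*, Oliver & Boyd, Edinburgh, 1965.

[3] D. Bartl and L. Tangpi, *Non-asymptotic convergence rates for the plug-in estimation of risk measures*, arXiv:2003.10479, 2020.

[4] D. Chazan and B. Weiss, *Higher order autocorrelation functions as translation invariants*, Inform. Control, 16 (1970), pp. 378–383.

[5] D. Dentcheva and A. Ruszczyński, *Mini-batch risk forms*, SIAM J. Optim., 33 (2023), pp. 615–637.

[6] W. Feller, *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed., Wiley, New York, 1971.

[7] P. Jaming and M. N. Kolountzakis, *Reconstruction of functions from their triple correlations*, New York J. Math., 9 (2003), pp. 149–164.

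[8] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, New York, 1973.

[9] T. Kania, *Coherent risk from finite models*, preprint, arXiv:2602.00784, 2026.

[10] D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford, *Large-scale methods for distributionally robust optimization*, in Advances in Neural Information Processing Systems 33, 2020.

[11] W. Ogryczak and A. Ruszczyński, *Dual stochastic dominance and related mean-risk models*, SIAM J. Optim., 13 (2002), pp. 60–78.

[12] A. Patel and A. Ruszczyński, *Mini-batch risk-averse deep Q-learning: A robot navigation case study*, preprint, arXiv:2609.07998, 2026.

[13] Yu. V. Prokhorov, *On a characterization of a class of probability distributions by distributions of some statistics*, Theory Probab. Appl., 10 (1965), pp. 438–445.

[14] A. Ruszczyński and T. Zhang, *Reinforcement learning with Markov risk measures and multipattern risk approximation*, preprint, arXiv:2605.00654, 2026.

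[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[16] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. (N.S.), 12 (1985), pp. 183–216.

[17] A. A. Zinger and A. M. Kagan, *A note on the problem of reconstructing the type of a distribution*, Theory Probab. Appl., 21 (1977), pp. 389–392.
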